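\documentclass{article}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\yb}{\overline{y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Nb}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}

\title{Instance-optimal recovery of discrete controls \\
  in tracking problems with elliptic and parabolic PDE constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  For distributed $L^2$ tracking problems without box constraints, we study
  the distance between the target and the exact state generated by a piecewise
  polynomial control. The state equation is elliptic or parabolic, with a
  measurable flux that is strongly monotone and Lipschitz continuous in the
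  gradient. No adjoint regularity is assumed. Suppose that some control on a
  mesh with $N$ cells from a fixed refinement hierarchy has error at most
  $\varepsilon$ and cost at most $\kappa$. The cost is measured in $L^2$ or,
  in the elliptic case, in $H^{-1}$. For every target and every $\gamma>0$ we
  then construct a control with error at most $(1+\gamma)\varepsilon$ and cost
  at most $C_\gamma\kappa$ on at most $C_\gamma N$ cells. This takes
  $\mathcal{O}(N)$ local fitting problems and one regularized state equation,
  which are assumed to be solved exactly. For the Poisson equation on convex
  polytopes we give an explicit, quasi-optimal recovery formula, and a fully
  discrete adaptive variant of linear complexity. For the indicator function
  of a cube in dimension $d\ge2$, this variant uses
  $\mathcal{O}(\varepsilon^{-2(d-1)})$ cells. This order is optimal, while
  uniform meshes need at least $c\,\varepsilon^{-2d}$ cells.
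\end{abstract}

\noindent
\textbf{Keywords:} tracking problems, control recovery, error estimates,
adaptivity, instance optimality, tree approximation

\medskip\noindent
\textbf{MSC:} 49J20, 49M25, 65N15, 65N50, 65M50, 41A25

\section{Introduction, motivation, and main results}
The systematic study of optimal control for partial differential equations
(PDEs) goes back to Lions \cite{Lions68}; an introduction is given in
\cite{Troeltzsch}. In a tracking problem, a target $\yb$ in a Hilbert space
$H_Y$ is given, and a state $y\in Y$ and a control $u\in U$ are sought which
minimize
\[
  \frac12\,\|y-\yb\|_{H_Y}^2+\frac12\,\varrho\,\|u\|_U^2
  \qquad\text{subject to}\qquad By=u .
\]
The parameter $\varrho>0$ trades accuracy against the cost of the control.

Langer, L\"oscher, Steinbach and Yang \cite{LLSY} consider a linear
isomorphism $B$. They compute a finite element state on a mesh of size $h$
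with $\varrho=h^{2\alpha}$, and recover from it a discrete control
$\widetilde u_{\varrho h}$. When this control is applied, the system responds
with the exact state $B^{-1}\widetilde u_{\varrho h}$. Their main estimate
\cite[Theorem~2]{LLSY} is
\begin{equation}\label{eq:source}
  \|B^{-1}\widetilde u_{\varrho h}-\yb\|_{H_Y}\le
  c\,h^{\alpha s}\,\|\yb\|_{[H_Y,Y]_s},\qquad s\in[0,1].
\end{equation}
It requires a discrete inf-sup condition and an approximation property for
adjoint solutions. Both are verified for the Poisson equation on convex or
smooth domains, where $\alpha=1$ for $U=H^{-1}(\Omega)$ and $\alpha=2$ for
$U=L^2(\Omega)$. A nested iteration then refines the mesh until a tolerance
is met or a budget for the cost is exceeded.

The mesh suggested by \eqref{eq:source} may be far larger than necessary.
Consider the pedestal benchmark of \cite{LLSY}, in which $\yb$ is the
indicator function of a cube in $\mathbb{R}^3$. On uniform meshes with $N$
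cells, an error of order $N^{-1/6}$ is observed there. We will see that the
best possible order on locally refined meshes is $N^{-1/4}$. Conversely, the
target $\yb=B^{-1}1$ may have little smoothness, and yet it is reached exactly
on the coarsest mesh. We therefore compare with the best choice for the
individual target,
\begin{equation}\label{eq:Nstar}
  N_*(\varepsilon,\kappa):=\min\big\{\#\T:\ \|B^{-1}v-\yb\|_{L^2}\le\varepsilon
  \text{ and }\|v\|_U\le\kappa\text{ for some }v\in U(\T)\big\}.
\end{equation}
Here $\T$ runs through all meshes of a refinement hierarchy, graded or not,
and $U(\T)$ consists of the piecewise polynomials of a fixed degree $p\ge0$.
There are exponentially many meshes of a given size, and the error depends
nonlocally on the control.

We treat $By=-\Div a(\cdot,\nabla y)$ and
$By=\partial_ty-\Div a(\cdot,\nabla y)$ with a measurable, strongly monotone
and Lipschitz continuous flux $a$. The domain may be any Lipschitz polytope.
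Our results are as follows.
\begin{enumerate}
\item From $\yb$, $\varepsilon$ and $\kappa$ we construct a control with error
  at most $(1+\gamma)\varepsilon$ and cost at most $C_\gamma\kappa$ on at most
  $C_\gamma N_*(\varepsilon,\kappa)$ cells (Theorem~\ref{thm:main}). This holds
  for every $L^2$ target for which $N_*$ is finite, with $U=L^2$ or, in the
  elliptic case, $U=H^{-1}$. The construction uses $\mathcal{O}(N_*)$ local
  fitting problems and one global equation, all posed in function space.
\item On uniform meshes, the global equation alone gives a control with the
  bound \eqref{eq:source}, without adjoint regularity. For $\alpha=1$ this
  includes nonlinear $B$. If $\yb\in Y$ and $B\yb$ is smooth, the order is
  $h^{p+3}$, and this cannot be improved (Theorem~\ref{thm:uniform} and
  Remark~\ref{rem:sat}).
\item For the Poisson equation on a convex polytope, the global equation can
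  be replaced by an explicit local formula, whose error is within a constant
  factor of the smallest one in the control space
  (Theorem~\ref{thm:explicit}). With polynomial fits as local problems, we
  obtain a fully discrete adaptive algorithm of linear complexity. Its
  benchmark is adaptive polynomial approximation of the target, in place of
  $N_*$ (Theorem~\ref{thm:discrete}).
\end{enumerate}
Our recovery differs from that of \cite{LLSY}. Hyperbolic equations and box
constraints, which are also discussed there, are not covered.

Regularization error estimates for energy regularization were derived in
\cite{NS}, and the state-based approach has been extended to boundary control
and boundary tracking in \cite{LLSYDir,LLSYTrack}. The closest work on
adaptivity is \cite{LLSYAdapt}. It introduces $\varrho(x)=h_\tau^2$, proves
weighted a priori bounds for the finite element state, and studies the adaptive
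loop numerically; see also \cite{PP}. For fixed $\varrho$, optimal rates of
adaptive methods are known for the approximation of the minimizer \cite{GY}.
We are not aware of an earlier comparison with \eqref{eq:Nstar}.

Several of our tools come from other fields. For linear elliptic $B$ and
uniform meshes, $B^{-1}U(\T)$ is an ideal multiscale space of numerical
homogenization, and its approximation orders are known
\cite{Maier,MP,Owhadi}. Our global equation uses feedback by local averages,
as proposed by Azouani and Titi \cite{AT}. Local solutions are glued as in the
partition of unity method \cite{MB}. The strategy of localizing a best error
and then applying tree approximation is due to \cite{TVV,Veeser} for finite
element spaces, and the tree algorithm is that of Binev
\cite{Binev}, see also \cite{BD,BFV}. The use of many shifted grids is borrowed
from computational geometry \cite{Chan,HM}. The new ingredient is the
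localization of the distance to the set $B^{-1}U(\T)$ on locally refined
meshes, with a loss that can be made arbitrarily small
(Lemmas~\ref{lem:glue} and \ref{lem:converse}).

Section~\ref{sec:general} develops the general theory: regularization error
estimates (Subsection~\ref{sub:setting}), bounds for the cost
(Subsection~\ref{sub:cost}), localization (Subsection~\ref{sub:local}), and the
adaptive algorithm (Subsection~\ref{sub:alg}). Section~\ref{sec:poisson} is
devoted to the Poisson equation and the pedestal target.
Section~\ref{sec:concl} lists some open questions.

\section{Tracking problems for monotone state equations}\label{sec:general}

\subsection{Setting and regularization error estimates}\label{sub:setting}
Let $\Omega\subset\mathbb{R}^d$ be a bounded domain. In the elliptic case we
set $Q=\Omega$ and $X=Y=H^1_0(\Omega)$, and all terms involving time are to be
omitted. In the parabolic case we set
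\[
  Q=\Omega\times(0,1),\quad X=L^2(0,1;H^1_0(\Omega)),\quad
  Y=\{y\in X:\partial_ty\in X^*,\ y(0)=0\}.
\]
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of
$L^2(Q)$, and $\|\cdot\|_\omega$ for the norm of $L^2(\omega\cap Q)$. The
operators $\nabla$ and $\Div$ act in space, $\|y\|_X=\|\nabla y\|$, and
$\|y\|_Y^2=\|y\|_X^2+\|\partial_ty\|_{X^*}^2$. The two costs are
\[
  \|u\|_{(1)}:=\|u\|_{X^*},\qquad \|u\|_{(2)}:=\|u\| .
\]
The state operator is $By=\partial_ty-\Div a(\nabla y)$. The flux
$a(\cdot)=a(z,\cdot)$ depends measurably on $z\in Q$, and satisfies $a(0)=0$ and
\[
  (a(b)-a(b'))\cdot(b-b')\ge\mu\,|b-b'|^2,\qquad
  |a(b)-a(b')|\le\Lambda\,|b-b'|
\]
for all $b,b'\in\mathbb{R}^d$, with $\mu>0$. If $\mathcal{M}:X\to X^*$ is
Lipschitz continuous and strongly monotone, then
$\partial_t+\mathcal{M}:Y\to X^*$ is bijective \cite[Chapters~2, 3]{Lions69}.
In particular, $B$ is bijective, and $\mu\|B^{-1}v\|_X\le\|v\|_{X^*}$. For
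$\xi\in Y$ and a Lipschitz function $\rho\ge0$ we have $\rho\xi\in Y$ and,
integrating by parts,
\begin{equation}\label{eq:time}
  \langle\partial_t\xi,\rho\xi\rangle\ge-\tfrac12\,(\xi\,\partial_t\rho,\xi).
\end{equation}
An equation in $X^*$ is said to hold \emph{in} an open set $O$, which need not
be contained in $Q$, if it holds for all test functions in $X$ that vanish
outside a compact subset of $O$.

We assume that $\Omega$ has nested partitions of levels $j=0,1,\dots$ into open
sets $T$, up to null sets, where each $T$ has at least two children. A set $T$
of level $j$ has diameter at most $2^{-j}$, contains a ball of radius
$c_02^{-j}$, and satisfies the Poincar\'e inequality for functions of mean zero
with constant $c_P2^{-j}$. Uniform refinement of a sufficiently fine simplicial
mesh of any polytope has these properties \cite{Bey}. The \emph{cells} of level
$j$ are the sets $\tau=T$, or $\tau=T\times 4^{-j}(i,i+1)\subset Q$ in the
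parabolic case. They form the uniform mesh $\T_j$, and we write $j(\tau)=j$ and
$h_\tau=2^{-j}$.

Distances and diameters refer to the metric $\max\{|x-x'|,|t-t'|^{1/2}\}$, and
$\Nb(\omega,r)$ is the closed $r$-neighbourhood of $\omega$. Thus $\tau$ has
diameter at most $h_\tau$. By comparing volumes, a set of diameter $r2^{-j}$
meets at most $c(r)$ cells of level $j$. For any nonempty set $\omega$,
\begin{equation}\label{eq:dist}
  |\nabla\dist(\cdot,\omega)|\le1,\qquad
  |\partial_t\dist(\cdot,\omega)^2|\le1 .
\end{equation}

A \emph{mesh} $\T$ arises from $\T_0$ by subdividing finitely many cells, say
$n$. Then $1+n\le\#\T\le c\,(1+n)$. We denote by $h$ the piecewise constant
function with values $h_\tau$, by $U(\T)$ the space of discontinuous piecewise
polynomials of degree at most $p$, and by $\Pi$ the $L^2$ projection onto
$U(\T)$. We abbreviate $U_j=U(\T_j)$. A mesh is \emph{$m$-graded} if
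\[
  \dist(\tau,\tau')\ge m\,h_\tau\qquad
  \text{for all }\tau,\tau'\in\T\text{ with }j(\tau')\ge j(\tau)+2 .
\]
Uniform meshes are $m$-graded for every $m$. If $\T$ is $m$-graded, its
$k$-fold uniform refinement $\T^{(k)}$ is $2^km$-graded. Generic constants $c$
depend only on $\Omega$, $p$, $\mu$, $\Lambda$, $c_0$ and $c_P$.

Given a target $g\in L^2(Q)$ and a preliminary control $u^0\in U(\T)$, we
determine $y\in Y$ from
\begin{equation}\label{eq:state}
  By+h^{-2}\Pi y=u^0+h^{-2}\Pi g,
  \qquad\text{and set}\qquad u:=u^0+h^{-2}\Pi(g-y).
\end{equation}
This problem is uniquely solvable, since $h^{-2}\Pi$ is bounded and nonnegative
in $L^2(Q)$. Moreover, $u\in U(\T)$, and $y=B^{-1}u$ is its exact state. For
$B=-\Delta$ and $u^0=0$, \eqref{eq:state} is the gradient equation
$-\varrho\Delta y+y=g$ of \cite{LLSY} with $\varrho=h^2$ and projected terms of
order zero. The following weighted energy estimate takes the place of a duality
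argument.

\begin{lemma}\label{lem:stab}
  There is a constant $m_0\ge1$ with the following property. Let $\T$ be
  $m_0$-graded, and let $w\in Y$ satisfy $Bw=u^0+f-\Div F$ with $f\in L^2(Q)$
  and $F\in L^2(Q)^d$. Then the control \eqref{eq:state} satisfies
  \begin{equation}\label{eq:stab}
    \|B^{-1}u-g\|\le c\,\big(\|w-g\|+\|h^2f\|+\|hF\|\big).
  \end{equation}
\end{lemma}

\begin{proof}
  Let $\T$ be $m$-graded, $m\ge1$. All constants in this proof are independent
  of $m$. With $\xi=y-w$, $A=a(\nabla y)-a(\nabla w)$ and
  $f_1=h^{-2}\Pi(g-w)-f$ we have
  \begin{equation}\label{eq:xi}
    \partial_t\xi-\Div A+h^{-2}\Pi\xi=f_1+\Div F .
  \end{equation}
  Set $Z=\|h\nabla\xi\|+\|\Pi\xi\|$ and $D=\|h^2f_1\|+\|hF\|$. We first show
  \begin{equation}\label{eq:poinc}
    \|\xi\|\le c\,(Z+D).
  \end{equation}
  In the elliptic case this follows from the Poincar\'e inequality. For
  $\tau=T\times I$, choose $b\in C_0^\infty(T)$ with $\int b=1$ and
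  $\|b\|_{L^2(T)}+h_\tau\|\nabla b\|_{L^2(T)}\le c\,h_\tau^{-d/2}$, and let
  $\xi_b(t)=\int_T\xi b\,dx$. Then
  $\|\xi-\xi_b\|_\tau\le c\,h_\tau\|\nabla\xi\|_\tau$. Testing \eqref{eq:xi}
  with $b$ gives
  \[
    \|\xi_b'\|_\tau\le c\,\big(\|f_1-h^{-2}\Pi\xi\|_\tau
    +h_\tau^{-1}\|A+F\|_\tau\big).
  \]
  Since $|I|=h_\tau^2$, the function $\xi_b$ differs from its mean by at most
  $h_\tau^2\|\xi_b'\|_\tau$ in $L^2(\tau)$. This bounds the distance of $\xi$
  from the constants on $\tau$, and hence $\|\xi-\Pi\xi\|_\tau$. Summation
  gives \eqref{eq:poinc}.

  Next we introduce the weight
  \[
    \rho(z):=\min_{\tau\in\T}\big(h_\tau^2+m^{-2}\dist(z,\tau)^2\big).
  \]
  The grading gives $h^2/4\le\rho\le h^2$. The function $\rho^{1/2}$ has
  Lipschitz constant $1/m$ in our metric. Hence $|\nabla\rho|\le2h/m$, and
  $\rho$ varies by at most $2h_\tau^2/m$ on $\tau\in\T$. By \eqref{eq:dist},
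  $|\partial_t\rho|\le m^{-2}$. We test \eqref{eq:xi} with $\rho\xi$. Using
  \eqref{eq:time}, and comparing $\rho$ with a constant on each cell in the
  third line, we obtain
  \begin{align*}
    \langle\partial_t\xi,\rho\xi\rangle&\ge-\tfrac12m^{-2}\|\xi\|^2,\\
    (A,\nabla(\rho\xi))&\ge\tfrac{\mu}{4}\|h\nabla\xi\|^2
      -2\Lambda m^{-1}\|h\nabla\xi\|\,\|\xi\|,\\
    (h^{-2}\Pi\xi,\rho\xi)&\ge\tfrac14\|\Pi\xi\|^2-2m^{-1}\|\xi\|^2,\\
    (f_1,\rho\xi)-(F,\nabla(\rho\xi))&\le
      D\,\big(\|h\nabla\xi\|+2\|\xi\|\big).
  \end{align*}
  Together with \eqref{eq:poinc} this yields
  $Z^2\le c\,m^{-1}(Z+D)^2+c\,D(Z+D)$. For a sufficiently large $m=m_0$ it
  follows that $Z\le cD$. Thus $\|\xi\|\le cD$, and the triangle inequality
  gives \eqref{eq:stab}.
\end{proof}

\begin{theorem}\label{thm:uniform}
  Let $u$ be given by \eqref{eq:state} with $\T=\T_j$, $h=2^{-j}$ and $g=\yb$.
  For $u^0=0$ and $\alpha\in\{1,2\}$ there holds
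  \begin{equation}\label{eq:jackson}
    \|B^{-1}u-\yb\|\le c_J\inf_{v}
    \big(\|B^{-1}v-\yb\|+h^\alpha\|v\|_{(\alpha)}\big),
  \end{equation}
  where $v$ runs through all controls of finite cost. In particular,
  \[
    \|B^{-1}u-\yb\|\le c\,h^s\,\|\yb\|_{[L^2(Q),Y]_s},\qquad s\in[0,1].
  \]
  If $\yb\in Y$ and $B\yb\in H^r(Q)$ with $r\in\{0,\dots,p+1\}$, then the
  choice $u^0=\Pi B\yb$ gives
  \[
    \|B^{-1}u-\yb\|\le c\,h^{2+r}\,|B\yb|_{H^r(Q)} .
  \]
\end{theorem}

\begin{proof}
  We apply Lemma~\ref{lem:stab} to $w=B^{-1}v$. For $\alpha=2$ we take $f=v$,
  and for $\alpha=1$ we write $v=-\Div F$ with $\|F\|=\|v\|_{X^*}$. This proves
  \eqref{eq:jackson}. Since $\|Bw\|_{X^*}\le c\|w\|_Y$, the infimum for
  $\alpha=1$ is bounded by a multiple of the $K$-functional of the pair
  $(L^2(Q),Y)$, which gives the second estimate. For the last one, take $w=\yb$
  and $f=B\yb-\Pi B\yb$, and apply the Poincar\'e inequality $r$ times on each
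  cell.
\end{proof}

For linear $B$, the case $\alpha=2$ of \eqref{eq:jackson} gives in the same way
the bound \eqref{eq:source} for the state space $B^{-1}L^2(Q)$.

\subsection{Inverse inequalities and control costs}\label{sub:cost}

\begin{lemma}\label{lem:inv}
  Let $w,w'\in Y$, $\xi=w-w'$, and $h=2^{-j}$.
  \begin{itemize}
  \item[(i)] If $Bw-Bw'=q+f$ in a cell $\tau\in\T_j$, with $q\in U_j$ and
    $f\in L^2(Q)$, then
    \[
      h^2\|q\|_\tau\le c\,\big(\|\xi\|_\tau+h^2\|f\|_\tau\big).
    \]
  \item[(ii)] Let $\omega\subset Q$ be open and $\omega^+=\Nb(\omega,3h/2)$. If
    $Bw-Bw'=q$ in a neighbourhood of $\omega^+$, with $q\in U_{j+1}$, then
    \[
      h^2\|q\|_\omega+h\,\|\nabla\xi\|_\omega\le c\,\|\xi\|_{\omega^+}.
    \]
  \end{itemize}
\end{lemma}

\begin{proof}
  Suppose that $Bw-Bw'=g$ near the support $G$ of a function $0\le\phi\le1$
  with $h|\nabla\phi|+h^2|\partial_t\phi|\le c$. Testing with $\phi^2\xi$ and
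  using \eqref{eq:time}, we get the Caccioppoli inequality
  \begin{equation}\label{eq:cacc}
    h^2\|\phi\nabla\xi\|^2\le
    c\,\big(\|\xi\|_G^2+h^2\|g\|_G\,\|\xi\|_G\big).
  \end{equation}
  For (i), choose $\phi\in C_0^\infty(\tau)$ equal to one on a ball of radius
  $ch$. We test with $\phi^2q$ and move the time derivative to the test
  function. Norm equivalence for polynomials gives
  \[
    \|q\|_\tau^2\le c\,(q,\phi^2q)\le c\,\|q\|_\tau
    \big(h^{-2}\|\xi\|_\tau+h^{-1}\|\phi\nabla\xi\|+\|f\|_\tau\big).
  \]
  Inserting \eqref{eq:cacc} with $g=q+f$ and using Young's inequality proves
  (i). For (ii), take $\phi=(1-h^{-2}\dist(\cdot,\omega)^2)_+$. The cells of
  level $j+1$ that meet $G$ lie in $\omega^+$, so that (i) yields
  $h^2\|q\|_G\le c\|\xi\|_{\omega^+}$. Now apply \eqref{eq:cacc}.
\end{proof}

Thus the finest level of a control, together with its accuracy, limits its
cost.

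\begin{lemma}\label{lem:cost}
  Let $\alpha=2$, or let $\alpha=1$ in the elliptic case. For $u\in U_L$ and
  every control $v$ of finite cost,
  \[
    \|u\|_{(\alpha)}\le c\,\big(\|v\|_{(\alpha)}
    +2^{\alpha L}\|B^{-1}u-B^{-1}v\|\big).
  \]
\end{lemma}

\begin{proof}
  For $\alpha=2$, sum Lemma~\ref{lem:inv}(i) with $q=u$ and $f=-v$ over $\T_L$.
  For $\alpha=1$, let $y=B^{-1}u$ and $w=B^{-1}v$. Then
  \[
    \mu\Lambda^{-2}\|u\|_{X^*}^2\le\mu\|\nabla y\|^2\le(u,y)
    \le\|u\|\,\|y-w\|+\mu^{-1}\|u\|_{X^*}\|v\|_{X^*}.
  \]
  With the cellwise cut-off functions $\phi$ from above we have
  $\|u\|^2\le c\,(u,\phi^2u)\le c\,2^L\|u\|_{X^*}\|u\|$, and the assertion
  follows.
\end{proof}

\begin{remark}\label{rem:sat}
  The order $p+3$ in Theorem~\ref{thm:uniform} is the best possible. Let
  $B\yb=x_1^{p+1}$. Lemma~\ref{lem:inv}(i), used with the degree $p+1$, gives
  $\|B^{-1}v-\yb\|\ge c\,h^2\|v-x_1^{p+1}\|\ge c\,h^{p+3}$ for all $v\in U_j$.
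\end{remark}

\subsection{Localization and control recovering}\label{sub:local}
We measure the error locally on $K$ shifted families of dyadic boxes. Let
$K>d+1$ be odd, $K'=K-d-1$, and $\ell=14K$. From now on, constants may also
depend on $K$. For $s\in\{0,\dots,K-1\}$ and $j\ge0$, a \emph{box} $R$ of family
$s$ and level $j(R)=j$ is a product of open intervals of the form
\[
  \ell\,\big(s/K+2^{-j}(i,i+1)\big)\ \text{ in space},\qquad
  \ell^2\big(s/K+4^{-j}(i,i+1)\big)\ \text{ in time},\qquad i\in\mathbb{Z}.
\]
We keep only the boxes that meet $Q$. Each family is nested, and parents and
children are always taken within one family.

Since $K$ is odd, end points of level $j$ from different families are at least
$14\cdot2^{-j}$ apart in space, and at least $14^2\,4^{-j}$ apart in time. The
set $\tau^*:=\Nb(\tau,6h_\tau)$ has diameter at most $13h_\tau$. In each
coordinate it is therefore cut by at most one family of level $j(\tau)$, and
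\begin{equation}\label{eq:cover}
  \tau^*\text{ lies in a box of level }j(\tau)\text{ in at least }K'
  \text{ families}.
\end{equation}

A pair $(w,v)\in Y\times U_{j(R)}$ is \emph{admissible} on $R$ if $Bw=v$ in $R$.
The local fitting problem is
\begin{equation}\label{eq:local}
  e(R):=\inf\big\{\|w-\yb\|_R^2:\ (w,v)\text{ is admissible on }R\big\}.
\end{equation}
It involves $a$ and $\yb$ only in $R$. An admissible pair remains admissible on
the children $R'$ of $R$, which are disjoint. Hence $e$ is subadditive,
\begin{equation}\label{eq:subadd}
  \sum\nolimits_{R'}e(R')\le e(R).
\end{equation}

A \emph{tree} $S$ is a finite, possibly empty set of boxes that contains all
ancestors of its members. It has \emph{depth at most $L$} if $j(R)<L$ for all
$R\in S$. Its \emph{leaves} are the boxes outside $S$ that have level zero or a
parent in $S$. They form a set $\mathcal{L}(S)$ with at most $c\,(1+\#S)$
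elements, and we put
\[
  E(S):=\sum_{R\in\mathcal{L}(S)}e(R).
\]

The mesh $\T_S$ is obtained by subdividing exactly those cells $\tau$ for which
some $R\in S$ of the same level satisfies $\dist(\tau,R)\le15h_\tau$. This
property passes from a cell to its parent, so $\T_S$ is well defined, and
$\#\T_S\le c\,(1+\#S)$. The mesh is $7$-graded. Indeed, let
$\tau,\tau'\in\T_S$ with $j(\tau')\ge j(\tau)+2$. The ancestor of $\tau'$ of
level $j(\tau)+1$ was subdivided because of some box in $S$. All points of
$\tau'$ lie within $8h_\tau$ of the parent $R$ of that box, whereas
$\dist(\tau,R)>15h_\tau$.

In a $7$-graded mesh, $\tau^*$ meets only cells whose level differs from
$j(\tau)$ by at most one. Consequently, the sets $\tau^*\cap Q$ have bounded
overlap.

\begin{lemma}\label{lem:glue}
  Let $S$ be a tree, let $(w_R,v_R)$ be admissible on $R$ for each
  $R\in\mathcal{L}(S)$, and set $\eta^2=\sum_R\|w_R-\yb\|_R^2$. Then there are
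  $w\in Y$ and $u^0\in U(\T_S)$, given by \eqref{eq:glue} below, such that
  \[
    \|w-\yb\|\le\eta/\sqrt{K'} .
  \]
  If $7\cdot2^k\ge m_0$, the control $u$ obtained from \eqref{eq:state} on
  $\T_S^{(k)}$ with this $u^0$ and with $g=w$ satisfies
  \[
    \|B^{-1}u-w\|\le c_G\,2^{-k}\eta ,
  \]
  where $c_G$ is independent of $k$.
\end{lemma}

\begin{proof}
  Let $\tau\in\T_S$. As $\tau$ is not subdivided, the boxes in \eqref{eq:cover}
  do not belong to $S$, so each of them lies in a leaf of its family. We select
  a set $\mathcal{R}(\tau)$ of $K'$ such leaves, and one member
  $R_\tau\in\mathcal{R}(\tau)$. These leaves contain $\tau^*$ and have level at
  most $j(\tau)$. With $\psi_\tau=(1-h_\tau^{-2}\dist(\cdot,\tau)^2)_+$ and
  $\Psi=\max\{1,\sum_\tau\psi_\tau\}$ we define
  \begin{equation}\label{eq:glue}
    \varphi_R=\frac1{K'}\sum_{\tau:\,R\in\mathcal{R}(\tau)}
    \frac{\psi_\tau}{\Psi},\qquad
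    w=\sum_R\varphi_Rw_R,\qquad u^0|_\tau=v_{R_\tau}|_\tau .
  \end{equation}
  The function $\varphi_R$ has compact support in $R$, and we have
  $0\le\varphi_R\le1/K'$ and $\sum_R\varphi_R=1$ in $Q$. By convexity,
  $|w-\yb|^2\le\sum_R\varphi_R|w_R-\yb|^2$, which gives the first estimate.

  For $\zeta\in X$ we test the equation of $w_R$ with $\varphi_R\zeta$ and sum
  over $R$. This gives $Bw=u^0+f-\Div F$ with
  \[
    f=\sum_R\big(\varphi_Rv_R+w_R\,\partial_t\varphi_R
    -a(\nabla w_R)\cdot\nabla\varphi_R\big)-u^0,\quad
    F=a(\nabla w)-\sum_R\varphi_R\,a(\nabla w_R).
  \]
  Fix $\sigma\in\T_S$, and call $R$ active if $\varphi_R$ does not vanish
  identically on $\sigma$. The number of active leaves is bounded, $R_\sigma$ is
  one of them, and
  $h_\sigma|\nabla\varphi_R|+h_\sigma^2|\partial_t\varphi_R|\le c$ on $\sigma$.
  Let $\xi_R=w_R-w_{R_\sigma}$, $q_R=v_R-v_{R_\sigma}$ and
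  $A_R=a(\nabla w_R)-a(\nabla w_{R_\sigma})$. Since the $\varphi_R$ sum to one,
  we have on $\sigma$
  \begin{align*}
    f&=\sum_R\big(\varphi_Rq_R+\xi_R\,\partial_t\varphi_R
       -A_R\cdot\nabla\varphi_R\big),\\
    F&=a\Big(\nabla w_{R_\sigma}+\sum_R\nabla(\varphi_R\xi_R)\Big)
       -a(\nabla w_{R_\sigma})-\sum_R\varphi_RA_R .
  \end{align*}
  The Lipschitz continuity of $a$ now implies
  \[
    h_\sigma^2\|f\|_\sigma+h_\sigma\|F\|_\sigma\le c\sum_{R\text{ active}}
    \big(h_\sigma^2\|q_R\|_\sigma+h_\sigma\|\nabla\xi_R\|_\sigma
    +\|\xi_R\|_\sigma\big).
  \]
  An active $R$ belongs to $\mathcal{R}(\tau)$ for some $\tau$ with
  $\dist(\tau,\sigma)<h_\tau$. The grading gives $h_\sigma\le2h_\tau$. Hence
  $\sigma^+=\Nb(\sigma,3h_\sigma/2)\subset\tau^*\subset R$ and
  $q_R\in U_{j(\sigma)+1}$. Lemma~\ref{lem:inv}(ii) therefore applies, and
  \[
    h_\sigma^2\|f\|_\sigma+h_\sigma\|F\|_\sigma
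    \le c\sum_{R\text{ active}}\|\xi_R\|_{\sigma^+}
    \le c\sum_{R\text{ active}}\|w_R-\yb\|_{\sigma^+}.
  \]
  By bounded overlap, $\|h^2f\|+\|hF\|\le c\,\eta$, where $h$ is the mesh size of
  $\T_S$. The mesh $\T_S^{(k)}$ is $m_0$-graded and has mesh size $2^{-k}h$, so
  Lemma~\ref{lem:stab} with $g=w$ gives the second estimate.
\end{proof}

In the opposite direction, every good control produces a good tree.

\begin{lemma}\label{lem:converse}
  Let $\T$ be any mesh, $v\in U(\T)$, $L\ge0$ and $\alpha\in\{1,2\}$. Then there
  is a tree $S'$ of depth at most $L$ with $\#S'\le c\,\#\T$ and
  \[
    E(S')\le K\,\big(\|B^{-1}v-\yb\|+c_J\,2^{-\alpha L}\|v\|_{(\alpha)}\big)^2 .
  \]
\end{lemma}

\begin{proof}
  Let $S'$ consist of the boxes of level less than $L$ that meet a cell of the
  same level which was subdivided in forming $\T$. This is a tree of the stated
  size. Let $w=B^{-1}v$. If a leaf $R$ has level less than $L$, each cell of
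  level $j(R)$ that meets $R$ lies in a cell of $\T$. Then $v$ agrees on $R$
  with an element of $U_{j(R)}$, and $e(R)\le\|w-\yb\|_R^2$.

  By \eqref{eq:jackson} for the target $w$, there is $w_L\in B^{-1}U_L$ with
  $\|w_L-w\|\le c_J2^{-\alpha L}\|v\|_{(\alpha)}$. On the leaves of level $L$ we
  use $e(R)\le\|w_L-\yb\|_R^2$. The leaves of one family are disjoint, so each
  family contributes at most $(\|w-\yb\|+\|w_L-w\|)^2$ to $E(S')$.
\end{proof}

\subsection{Mesh refinement with accuracy and cost control}\label{sub:alg}
It remains to find a good tree. We use Binev's marking indicator \cite{Binev}
with a bound on the depth. Let $\Sigma(R)$ be the sum of $1/e(A)$ over $A=R$ and
all ancestors $A$ of $R$, where $1/0=\infty$. For $L\ge0$ and $\lambda>0$ we
define the tree
\[
  S_\lambda:=\{R:\ j(R)<L,\ \Sigma(R)<1/\lambda\}.
\]
Given $E_0>0$ and $\beta\in(0,1]$, the procedure $\mathrm{TREE}(E_0,\beta,L)$
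runs through $\lambda=2^{-i}\beta E_0$, $i=0,1,\dots$, and returns the first
$S_\lambda$ with $E(S_\lambda)\le(1+\beta)E_0$. The next lemma is a variant of
\cite[Theorem~2.1]{Binev}. We include the proof, which uses only
\eqref{eq:subadd}.

\begin{lemma}\label{lem:tree}
  Assume that a tree $S'$ of depth at most $L$ satisfies $E(S')\le E_0$. Then
  $\mathrm{TREE}(E_0,\beta,L)$ returns a tree $S$ with
  $\#S\le3\,(1+\#S')/\beta$. It needs $\mathcal{O}((1+\#S')/\beta)$ evaluations
  of $e$ and further operations.
\end{lemma}

\begin{proof}
  We claim that, for every $\lambda>0$,
  \begin{equation}\label{eq:binev}
    E(S_\lambda)\le E(S')+\lambda\,\#S',\qquad
    \#S_\lambda\le\#S'+E(S')/\lambda .
  \end{equation}
  The leaves of $S_\lambda$ outside $S'$ lie in leaves of $S'$, and contribute
  at most $E(S')$ by \eqref{eq:subadd}. A leaf $R$ of $S_\lambda$ that belongs
  to $S'$ has level less than $L$, so that $\lambda\Sigma(R)\ge1$. If $e(R)>0$,
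  this means $e(R)\le\lambda\sum_Ae(R)/e(A)$, where all $A$ belong to $S'$. We
  sum over these leaves and exchange the sums. By \eqref{eq:subadd}, each $A$
  contributes at most $\lambda$. This proves the first inequality.

  For $R\in S_\lambda$, let $n(R)$ be the number of members of $S_\lambda$ among
  $R$ and its descendants. We show by induction from the finest level that
  \[
    n(R)\le1+e(R)\,\big(1/\lambda-\Sigma(R)\big).
  \]
  For a child $R'\in S_\lambda$ of $R$, the induction hypothesis reads
  $n(R')\le e(R')(1/\lambda-\Sigma(R))$. The last factor is positive, so
  \eqref{eq:subadd} completes the induction. It follows that
  $n(R)\le e(R)/\lambda$. Summing over the leaves of $S'$ that lie in
  $S_\lambda$ gives the second inequality.

  By \eqref{eq:binev}, the procedure stops with
  $\lambda\ge\beta E_0/(2+2\#S')$, and the bound on $\#S$ follows. The trees
  $S_\lambda$ increase with $i$, so $e$ is evaluated only on
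  $S\cup\mathcal{L}(S)$. If each new leaf is stored under the index $i$ at which
  it would enter the tree, every box is handled a bounded number of times.
\end{proof}

Let $\gamma\in(0,1]$ and $\beta=\gamma/7$. We choose first $K$ and then $k$ so
large that
\begin{equation}\label{eq:param}
  7\cdot2^k\ge m_0,\qquad \sqrt{K/K'}+c_G\,2^{-k}\sqrt K\le1+\beta .
\end{equation}

\medskip\noindent
\textbf{Algorithm 1.} Given are a target $\yb$, a tolerance $\varepsilon$ and a
budget $\kappa$.
\begin{enumerate}
\item If $\|\yb\|\le(1+\gamma)\varepsilon$, return $\T=\T_0$ and $u=0$.
\item Let $L\ge0$ be the smallest integer with
  $c_J\,2^{-\alpha L}\kappa\le\beta\varepsilon$.
\item Set $E_0=K(1+\beta)^2\varepsilon^2$ and $S=\mathrm{TREE}(E_0,\beta,L)$.
\item Choose admissible pairs on the leaves of $S$ with
  $\eta^2\le(1+\beta)^2E_0$.
\item Return $\T=\T_S^{(k)}$ and the control $u$ of Lemma~\ref{lem:glue}.
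\end{enumerate}
Step~2 is the relation $\varrho\simeq h^{2\alpha}$ of \cite{LLSY} with
$\varrho=(\varepsilon/\kappa)^2$. Here it only limits the size of the smallest
cells. We can now state the main result.

\begin{theorem}\label{thm:main}
  Let $B$ and the mesh hierarchy be as in Subsection~\ref{sub:setting}. Let
  $\alpha=2$, or let $\alpha=1$ in the elliptic case. Let $\yb\in L^2(Q)$ and
  $\varepsilon,\kappa>0$ be such that $N_*=N_*(\varepsilon,\kappa)$, defined by
  \eqref{eq:Nstar} with the cost $\|\cdot\|_{(\alpha)}$, is finite. Then
  Algorithm~1 returns a mesh $\T$ and a control $u\in U(\T)$ with
  \[
    \|B^{-1}u-\yb\|\le(1+\gamma)\,\varepsilon,\qquad
    \|u\|_{(\alpha)}\le C_\gamma\,\kappa,\qquad
    \#\T\le C_\gamma\,N_* .
  \]
  It requires at most $C_\gamma N_*$ local problems \eqref{eq:local}, at most
  $C_\gamma N_*$ operations on the tree and the mesh, and one solution of
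  \eqref{eq:state}. The constant $C_\gamma$ depends only on $\gamma$, $\Omega$,
  $p$, $\mu$, $\Lambda$, $c_0$ and $c_P$.
\end{theorem}

\begin{proof}
  There is nothing to prove if the algorithm stops in Step~1. Otherwise, let $v$
  be a control that realizes $N_*$. By Lemma~\ref{lem:converse} and Step~2,
  there is a tree $S'$ of depth at most $L$ with $\#S'\le c\,N_*$ and
  $E(S')\le E_0$. Lemma~\ref{lem:tree} gives $E(S)\le(1+\beta)E_0$, so that
  Step~4 is possible. It also gives $\#S\le C_\gamma N_*$, and hence the bounds
  on $\#\T$ and on the number of local problems. The mesh can be built level by
  level in linear time, since the boxes near a cell are children of the boxes
  near its parent.

  Lemma~\ref{lem:glue} and \eqref{eq:param} yield
  \[
    \|B^{-1}u-\yb\|\le\big(1/\sqrt{K'}+c_G2^{-k}\big)\sqrt K\,
    (1+\beta)^2\varepsilon\le(1+\beta)^3\varepsilon\le(1+\gamma)\,\varepsilon .
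  \]
  Finally, $u\in U_{L+k}$ and $\|B^{-1}u-B^{-1}v\|\le3\varepsilon$. By
  Lemma~\ref{lem:cost} it suffices to show
  $2^{\alpha L}\varepsilon\le C_\gamma\kappa$. For $L\ge1$ this follows from the
  minimality of $L$. For $L=0$ we use that Step~1 was passed, so that
  $\gamma\varepsilon\le\|\yb\|-\varepsilon\le\|B^{-1}v\|\le c\,\kappa$.
\end{proof}

\section{Distributed control of the Poisson equation}\label{sec:poisson}
Let now $B=-\Delta$, let $\Omega$ be a convex polytope, and let the cells be
simplices. Then $\|B^{-1}v\|_{H^2(\Omega)}\le c\,\|v\|$ \cite{Grisvard}. In
this case no PDE has to be solved. As in the assembly of a load vector, we count
a local integral of the data and of explicitly given functions as one operation.

\subsection{Explicit control recovering}
We first need polynomial approximations that respect the boundary condition.
The closed ball with centre $x_0$ and radius $r$ is $\Nb(x_0,r)$, and the
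\emph{facets} are the closed $(d-1)$-dimensional faces of $\Omega$.

\begin{lemma}\label{lem:BH}
  Let $n\in\mathbb{N}$, $1\le\nu\le2$ and $\delta:=n+d/2-d/\nu>0$. Let
  $\zeta\in W^n_\nu(\Omega)$ have zero trace, $x_0\in\Omega$, $0<r\le r_0$, and
  $\omega=\Omega\cap\Nb(x_0,2r)$. Then there is a polynomial $\pi$ of degree at
  most $n-1$ that vanishes on all facets meeting $\Nb(x_0,r)$ and satisfies
  \[
    \|\zeta-\pi\|_\omega\le c\,r^\delta\|\zeta\|_{W^n_\nu(\omega)} .
  \]
  For $n=\nu=2$ we also have
  $\|\nabla(\zeta-\pi)\|_\omega\le c\,r\|\zeta\|_{H^2(\omega)}$. The constant
  depends only on $\Omega$, $n$, $\nu$ and $r_0$.
\end{lemma}

\begin{proof}
  The set $\omega$ is convex and contains a ball of radius $cr$. Hence the
  scaled Sobolev, trace and Bramble--Hilbert inequalities hold on $\omega$ with
  uniform constants. By compactness there is $r_1>0$ such that, for $r<r_1$, the
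  facets meeting $\Nb(x_0,r)$ have a common point. For $r\ge r_1$ we take
  $\pi=0$.

  For $r<r_1$, the equations of the hyperplanes $H_i$ of these facets form a
  consistent linear system, whose residual at $x_0$ is $\mathcal{O}(r)$. So the
  $H_i$ have a common point $x_1$ with $|x_1-x_0|\le cr$. Let $\pi_0$ be a
  Bramble--Hilbert approximation of $\zeta$ on $\omega$. It satisfies the
  asserted estimates. By convexity, each of the facets contains a
  $(d-1)$-dimensional ball of radius $cr$ in $\partial\omega$. The trace
  inequality for $\zeta-\pi_0$ and norm equivalence for polynomials give
  \[
    |\pi_0|\le c\,M\ \text{ on }H_i\cap\Nb(x_1,r),\qquad
    M:=r^{n-d/\nu}\|\zeta\|_{W^n_\nu(\omega)} .
  \]
  After the scaling $x\mapsto(x-x_1)/r$, only finitely many configurations of
  hyperplanes occur. For each of them, the restriction of polynomials of degree
  at most $n-1$ to $\bigcup_iH_i$ has a bounded right inverse on its range. Thus
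  there is such a polynomial $\pi_1$ with $\pi_1=\pi_0$ on all $H_i$ and
  $|\pi_1|+r|\nabla\pi_1|\le cM$ on $\omega$. We take $\pi=\pi_0-\pi_1$.
\end{proof}

Let $\T$ be $7$-graded, $\T'=\T^{(k_0)}$, and let $\Pi'$ be the $L^2$ projection
onto $U(\T')$. By the Poincar\'e and inverse inequalities, we can fix $k_0$ such
that $\|\pi-\Pi'\pi\|_\tau\le\frac12\|\pi\|_\tau$ for all affine $\pi$ and all
$\tau\in\T$. For $p\ge1$ we may take $k_0=0$.

Choose points $x_\tau\in\tau$. By normalizing smooth radial cut-off functions
that equal one on $\Nb(x_\tau,h_\tau)$, we obtain a partition of unity
$(\chi_\tau)_{\tau\in\T}$ on $\overline\Omega$ with supports in
$\Nb(x_\tau,2h_\tau)$ and $|D^i\chi_\tau|\le c\,h_\tau^{-i}$ for $i\le2$. Let
$\mathcal{A}_\tau$ be the space of affine functions that vanish on all facets
meeting $\Nb(x_\tau,2h_\tau)$. For $q\in U(\T')$, let $P_\tau q$ be the
minimizer of $\|\Pi'\pi-q\|_\tau$ over $\pi\in\mathcal{A}_\tau$. By the choice
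of $k_0$,
\begin{equation}\label{eq:Ptau}
  \|P_\tau q\|_\tau\le2\,\|q\|_\tau,\qquad
  P_\tau\Pi'\pi=\pi\quad\text{for }\pi\in\mathcal{A}_\tau .
\end{equation}
We restore the moments by bubble functions, as in \cite{VZ}. Let $\phi_\sigma$
be the product of the barycentric coordinates of $\sigma\in\T'$, extended by
zero, and set
\[
  J_0q:=\sum_{\tau\in\T}\chi_\tau P_\tau q,\qquad
  Jq:=J_0q+\sum_{\sigma\in\T'}\phi_\sigma^2\,r_\sigma ,
\]
where the polynomials $r_\sigma$ of degree at most $p$ are determined cell by
cell from $\Pi'Jq=q$. Then $J:U(\T')\to H^2(\Omega)\cap H^1_0(\Omega)$ is linear
and local. For $g\in L^2(\Omega)$ we define $u\in U(\T')$ by
\begin{equation}\label{eq:explicit}
  (u,q)=-(g,\Delta Jq)\qquad\text{for all }q\in U(\T').
\end{equation}
This is a Petrov--Galerkin recovery of the type used in \cite{LLSY}, with the
test space $JU(\T')$. Its matrix is block diagonal, so $u$ is computed in
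$\mathcal{O}(\#\T)$ operations.

\begin{theorem}\label{thm:explicit}
  Let $B=-\Delta$ on a convex polytope, let $\T$ be $7$-graded, and let
  $g\in L^2(\Omega)$. Then the control \eqref{eq:explicit} satisfies
  \[
    \|B^{-1}u-g\|\le c\min_{v\in U(\T')}\|B^{-1}v-g\| .
  \]
\end{theorem}

\begin{proof}
  Let $\psi\in L^2(\Omega)$ and $\zeta=B^{-1}\psi$. Lemma~\ref{lem:BH} with
  $n=\nu=2$ provides approximations $\pi_\tau\in\mathcal{A}_\tau$ of $\zeta$ on
  $\omega_\tau=\Omega\cap\Nb(x_\tau,4h_\tau)\subset\tau^*$. By \eqref{eq:Ptau},
  $\|P_\tau\Pi'\zeta-\pi_\tau\|_\tau\le2\|\zeta-\pi_\tau\|_\tau$. Norm
  equivalence for affine functions then gives
  \[
    \sum_{i=0}^2h_\tau^{i-2}\,|\zeta-P_\tau\Pi'\zeta|_{H^i(\omega_\tau)}
    \le c\,\|\zeta\|_{H^2(\omega_\tau)} .
  \]
  By bounded overlap, the function
  $\zeta_0:=\zeta-J_0\Pi'\zeta=\sum_\tau\chi_\tau(\zeta-P_\tau\Pi'\zeta)$
  satisfies
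  \[
    \|h^{-2}\zeta_0\|+\|\Delta\zeta_0\|\le c\,\|\zeta\|_{H^2(\Omega)}
    \le c\,\|\psi\| .
  \]
  The bubble terms of $J\Pi'\zeta$ obey
  $\|\Delta(\phi_\sigma^2r_\sigma)\|\le c\,h_\sigma^{-2}\|\zeta_0\|_\sigma$.
  Hence $\zeta_1:=\zeta-J\Pi'\zeta$ satisfies $\|\Delta\zeta_1\|\le c\|\psi\|$
  and $\Pi'\zeta_1=0$. For $v\in U(\T')$ we thus have
  $(B^{-1}v,\Delta\zeta_1)=-(v,\zeta_1)=0$, and therefore
  \[
    (B^{-1}u-g,\psi)=(u,\Pi'\zeta)+(g,\Delta\zeta)=(g,\Delta\zeta_1)
    =(g-B^{-1}v,\Delta\zeta_1).
  \]
  The choice $\psi=B^{-1}u-g$ completes the proof.
\end{proof}

On uniform meshes, \eqref{eq:explicit} with $g=\yb$ therefore attains all rates
of Theorem~\ref{thm:uniform} in $\mathcal{O}(h^{-d})$ operations. In particular,
piecewise constant controls give the order $h^3$ for
$\yb\in H^3(\Omega)\cap H^1_0(\Omega)$. Moreover, \eqref{eq:explicit} with
$\T=\T_S^{(k)}$ and $g=w$ satisfies the second estimate of Lemma~\ref{lem:glue}
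with a larger $c_G$. Hence Theorem~\ref{thm:main} remains true when
\eqref{eq:state} is replaced by \eqref{eq:explicit}.

\subsection{A fully discrete algorithm}
We fix an odd $K>d+1$ and a $k$ with $7\cdot2^k\ge m_0$. In place of
\eqref{eq:local} we use the finite-dimensional problem
\[
  \widehat e(R):=\min_\pi\|\pi-\yb\|_R^2 ,
\]
where $\pi$ runs through the polynomials of degree at most $p+2$ that vanish on
all facets meeting $\overline R$. The functional $\widehat e$ satisfies
\eqref{eq:subadd}. Let $\phi$ be a smooth function that equals one on
$\overline R$ and vanishes on the remaining facets. Then the pair
$(\phi\pi,-\Delta\pi)$ is admissible on $R$, so Lemma~\ref{lem:glue} applies
with $\eta^2=\widehat E(S):=\sum_{R\in\mathcal{L}(S)}\widehat e(R)$. We define
\[
  \widehat N(\varepsilon):=\min\{1+\#S:\ \widehat E(S)\le\varepsilon^2\}.
\]
This number is finite, because $C_0^\infty(\Omega)$ is dense in $L^2(\Omega)$.

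\begin{theorem}\label{thm:discrete}
  Let $B=-\Delta$ on a convex polytope, $\alpha\in\{1,2\}$ and
  $\yb\in L^2(\Omega)$. Assume that some control $v$, not necessarily discrete,
  satisfies $\|B^{-1}v-\yb\|\le\varepsilon$ and $\|v\|_{(\alpha)}\le\kappa$.
  Then $\mathcal{O}(\widehat N(\varepsilon))$ operations suffice to compute from
  $\yb$, $\varepsilon$ and $\kappa$ a mesh $\T$ and a control $u\in U(\T)$ with
  \[
    \|B^{-1}u-\yb\|\le c\,\varepsilon,\qquad
    \|u\|_{(\alpha)}\le c\,\kappa,\qquad \#\T\le c\,\widehat N(\varepsilon).
  \]
  If $\yb\in W^n_\nu(\Omega)$ has zero trace, where $n\in\{1,\dots,p+3\}$,
  $1\le\nu\le2$ and $n/d>1/\nu-1/2$, then
  \begin{equation}\label{eq:rate}
    \widehat N(\varepsilon)\le c_\nu\,
    \Big(1+\big(\|\yb\|_{W^n_\nu(\Omega)}/\varepsilon\big)^{d/n}\Big).
  \end{equation}
\end{theorem}

\begin{proof}
  If $\|\yb\|\le2\varepsilon$, we return $u=0$ on $\T_0$. Otherwise, let $L\ge0$
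  be minimal with $2^{-\alpha L}\kappa\le\varepsilon$. As in
  Theorem~\ref{thm:main}, we have $2^{\alpha L}\varepsilon\le c\,\kappa$. On a
  box $R$ we use Lemma~\ref{lem:BH} with $x_0\in R\cap\Omega$ and
  $r=\operatorname{diam}R$. The resulting sets $\omega_R$ have bounded overlap
  on each level. Taking $\zeta=B^{-1}v$, $n=\alpha$ and $\nu=2$, we find
  \[
    \sum_{j(R)=L}\widehat e(R)\le2K\varepsilon^2
    +c\,2^{-2\alpha L}\|B^{-1}v\|_{H^\alpha(\Omega)}^2\le c_1\,\varepsilon^2 .
  \]
  Remove all boxes of level at least $L$ from a tree that realizes
  $\widehat N(\varepsilon)$. Every new leaf has level $L$, so the remaining tree
  $S'$ satisfies $\widehat E(S')\le E_0:=(1+c_1)\varepsilon^2$. By
  Lemma~\ref{lem:tree}, $\mathrm{TREE}(E_0,1,L)$ applied to $\widehat e$ returns
  a tree $S$ with $\widehat E(S)\le2E_0$ and $\#S\le3\widehat N(\varepsilon)$.
  We apply \eqref{eq:explicit} to $g=\yb$ and the mesh $\T_S^{(k)}$. The error
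  bound follows from Theorem~\ref{thm:explicit} and Lemma~\ref{lem:glue}. The
  cost bound follows from Lemma~\ref{lem:cost}, since $u\in U_{L+k+k_0}$.

  For \eqref{eq:rate} we use the thresholding argument that goes back to Birman
  and Solomyak \cite{BS}. By scaling, let $\|\yb\|_{W^n_\nu(\Omega)}=1$. For
  $0<\lambda\le1$, the set $S=\{R:\widehat e(R)>\lambda\}$ contains the
  ancestors of its members. Lemma~\ref{lem:BH} gives
  $\widehat e(R)\le c\,2^{-2\delta j(R)}\|\yb\|^2_{W^n_\nu(\omega_R)}$. Since
  $d+\delta\nu=\nu(n+d/2)$, we obtain
  \[
    \#S\le c\sum_{j\ge0}\min\big\{2^{jd},\,\lambda^{-\nu/2}2^{-j\delta\nu}\big\}
    \le c_\nu\,\lambda^{-d/(2n+d)} .
  \]
  Hence $\widehat E(S)\le c\,\lambda\,(1+\#S)\le c_\nu\lambda^{2n/(2n+d)}$, and
  we choose the largest $\lambda\le1$ for which this is at most $\varepsilon^2$.
\end{proof}

\subsection{Pedestal}
We return to the example from the introduction.

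\begin{cor}
  Let $B=-\Delta$ on a convex polytope $\Omega$ with $d\ge2$, and let $\yb$ be
  the indicator function of a cube $D$ with $\overline D\subset\Omega$. For
  small $\varepsilon$ we have
  $\widehat N(\varepsilon)\le C\varepsilon^{-2(d-1)}$. Conversely, if some
  $v\in U(\T)$ satisfies $\|B^{-1}v-\yb\|\le\varepsilon$, then
  \[
    \#\T\ge c\,\varepsilon^{-2(d-1)},\qquad\text{and}\qquad
    \#\T\ge c\,\varepsilon^{-2d}\ \text{ if $\T$ is uniform}.
  \]
  Here the constants also depend on $D$.
\end{cor}

\begin{proof}
  We have $\widehat e(R)=0$ unless $\overline R$ meets $\partial D$. The boxes
  of level less than $j$ with this property form a tree $S$ with
  $\#S\le c\,2^{j(d-1)}$ and $\widehat E(S)\le c\,2^{-j}$. This gives the upper
  bound.

  For small $h=2^{-j}$, choose at least $c\,h^{1-d}$ cubes $C_i\subset\Omega$ of
  side $h$ that are halved by one face of $D$, and whose neighbourhoods
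  $C_i^+=\Nb(C_i,3h/2)$ are disjoint. Let $w=B^{-1}v$,
  $\epsilon_i=\|w-\yb\|_{C_i^+}$ and $\Gamma_i=C_i\cap\partial D$. Suppose that
  $C_i^+$ meets the closure of no subdivided cell of level $j$. Then
  Lemma~\ref{lem:inv}(ii) with $w'=0$ gives
  $h\|\nabla w\|_{C_i}\le c\,(h^{d/2}+\epsilon_i)$. The multiplicative trace
  inequality on the two halves of $C_i$ yields
  \[
    \tfrac12h^{d-1}\le\|w\|_{L^2(\Gamma_i)}^2+\|w-1\|_{L^2(\Gamma_i)}^2
    \le c\,\epsilon_i\big(h^{-1}\epsilon_i+\|\nabla w\|_{C_i}\big).
  \]
  It follows that $\epsilon_i^2\ge c\,h^d$. Our supposition holds for at least
  half of the cubes if $\#\T\le c_2h^{1-d}$ with $c_2$ small, or if $\T$ is
  uniform of level at most $j$. In both cases $\|w-\yb\|^2\ge c_3h$. Choosing
  $j$ with $\varepsilon^2<c_3h\le2\varepsilon^2$ proves the lower bounds.
\end{proof}

\section{Conclusions and outlook}\label{sec:concl}
For strongly monotone and Lipschitz continuous elliptic and parabolic state
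equations, the best tracking error of piecewise polynomial controls is
determined by local fitting problems, up to a factor $1+\gamma$ in the error and
a constant factor in the number of cells. This allowed us to replace an a priori
rate by a comparison with the best control on the best mesh of the hierarchy,
for each target and each feasible budget. For the Poisson equation on convex
polytopes, the recovery is explicit, and polynomial fits lead to a fully
discrete algorithm of linear complexity.

In the general case we have counted the problems \eqref{eq:local} and
\eqref{eq:state}, but not the work needed to solve them. This work depends on
the coefficients, and the local problems may be nonconvex if the flux is
nonlinear. Other open questions are whether the factor $C_\gamma$ in the cost
can be reduced to $1+\gamma$, and whether Theorem~\ref{thm:main} extends to the
parabolic energy cost, to box constraints, or to hyperbolic equations.

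\end{document}
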